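# Swendsen-Wang Mixes in Polylogarithmic Time Well Below the Ordering Temperature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Swendsen-Wang chain for the ferromagnetic $Q$-state Potts model is widely used at low temperatures, although it can be exponentially slow there. We show that long range order at a higher temperature rules this out on every graph. Suppose that at inverse temperature $\alpha$ every two of the $n$ nodes have the same color with probability at least $1/Q+\theta$. Then for fixed $Q$, Swendsen-Wang mixes in $O(\ln^2 n)$ steps from the worst starting state at every inverse temperature $\beta\ge 2400\,\alpha\, Q\ln Q/\theta$. Nothing is assumed about degrees, growth, or girth, and the couplings may vary from edge to edge. The dependence of this range on $Q$ is optimal up to the factor $\ln Q$. The same bound holds when all effective resistances are small, which covers $\Delta$-regular spectral expanders and the hypercube for $\beta$ above a constant times $(Q\ln Q)/\Delta$. The proof couples two copies of the chain and charges their disagreements to the entropy they produce.

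## 1. INTRODUCTION

At low temperatures, a Markov chain that recolors one node at a time has great difficulty removing a boundary between two large regions of different colors. The Swendsen-Wang chain [26] recolors whole clusters, and can remove such a boundary in a single step. One therefore hopes that it mixes very quickly in this regime.

Huber [19] analyzed the chain on general graphs at both ends of the temperature scale. His bounding chain couples in logarithmic time when the edge probability $p$ is below a constant over the maximum degree. At the other end he gave a polynomial bound for $p\ge 1-1/(mQ)$, where $m$ is the number of edges, and a much wider range on the complete graph. The first of these low temperature conditions forces the temperature to zero as the graph grows. Some restriction is unavoidable: for $Q\ge3$, Blanca and Gheissari [4] found bounded degree graphs on which the chain is exponentially slow at arbitrarily low fixed temperatures.

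Here we show that the right way to measure "low" is against the temperature at which the graph itself orders. If every two nodes are correlated at some temperature, then Swendsen-Wang mixes in $O(\ln^2 n)$ steps at all temperatures that are lower by a constant factor. The factor depends only on $Q$ and on the strength of the correlation.

The main obstacle is that the chain is not monotone and has no useful Peierls bound out of equilibrium. A cut with no open edges, however large, can survive a step with constant probability. We get around this in two stages. First, long range order implies that closed cuts have descriptions that are short compared with their weight. Second, after recoloring, an expected fraction at least $1/Q$ of any closed cut is monochromatic, and closed monochromatic edges are very unlikely for the stationary chain run backwards. A disagreement between two copies of the chain can persist only through closed cuts. It must therefore use up relative entropy, and there is only a little of that available.

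## 2. SWENDSEN-WANG

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges, and let $Q\ge 2$ be an integer. Each edge has a coupling $\beta_e>0$. Set $p_e=1-e^{-\beta_e}$, and write $\beta(F)=\sum_{e\in F}\beta_e$ for $F\subseteq E$. For a coloring $\sigma:V\to\mathbb Z_Q$, let $\partial\sigma$ be the set of edges whose endpoints have different colors. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. The Potts distribution is

$$\mu(\sigma)\propto e^{-\beta(\partial\sigma)}.$$

Given weights $\alpha_e\ge0$, an *$\alpha$-percolation* is a random edge set that contains each $e$ independently with probability $1-e^{-\alpha_e}$.

Adding a constant to $\sigma$ does not change $\partial\sigma$. We fix a node $v_0$ and work throughout on the group $\Omega$ of colorings with $\sigma(v_0)=0$. Let $\Omega(F)$ be the subgroup of colorings with $\partial\sigma\cap F=\varnothing$.

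**Swendsen-Wang Step:** $(\sigma_{t-1})$

1. **Choose** a $\beta$-percolation $\Pi_t$
2. **Let** $\omega_t\leftarrow\Pi_t\setminus\partial\sigma_{t-1}$
3. **Choose** $\sigma_t$ uniformly from $\Omega(\omega_t)$

In the usual chain on $\mathbb Z_Q^V$, after one step the color of $v_0$ is uniform and independent of the normalized coloring, so the normalization costs nothing. The mixing time $\tau(\eta)$ is the smallest $t\geq 1$ for which the law of $\sigma_t$ is within total variation distance $\eta$ of $\mu$ for every $\sigma_0$.

We use two standard facts [10, 15], both valid on multigraphs. Suppose that $\sigma_0$ has law $\mu$.

* Given $\omega_1$, the coloring $\sigma_0$ is uniform on $\Omega(\omega_1)$.
* The law of $\omega_1$ (the random cluster model) lies stochastically between the product measures with edge probabilities $p_e/(p_e+Q(1-p_e))$ and $p_e$.

Our measure of long range order is

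$$\theta(\alpha)=\min_{u,v\in V}\mathbb P(u\text{ and }v\text{ are connected in an }\alpha\text{-percolation}).$$

By the two facts, if every two nodes agree with probability at least $1/Q+\theta$ in the Potts model with couplings $\alpha$, then $\theta(\alpha)\ge\theta$. We assume only this weaker percolation condition.

A good deal is known about Swendsen-Wang at high temperatures, from the early bounds in [8, 19] to logarithmic bounds under spatial mixing or tree uniqueness [2, 6]. For $Q\ge3$ the chain can be exponentially slow at intermediate temperatures [14, 11, 12]. For $Q=2$ it is always polynomial [16].

At low temperatures, subpolynomial bounds have been obtained in special settings. These include the complete graph [24, 11], regular trees with a monochromatic boundary [3], the lattice Ising model [25], and the Ising model with an external field on bounded degree graphs [7]. Results for other graphs have gone through the single edge random cluster chain [13, 4, 5, 21], and the comparison with Swendsen-Wang [28] loses polynomial factors. The closest work is that of Blanca and Gheissari [4]. They assume bounded degree, a strong form of supercritical percolation, and either slow volume growth or a locally treelike structure, and obtain bounds slightly above $n^2$. In Section 5 we show that their percolation assumption alone implies ours.

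## 3. CERTIFICATES FOR CLOSED CUTS

Say that an edge set $B$ is *independent over* $F$ if $B\cap F=\varnothing$ and no cycle of $F\cup B$ contains an edge of $B$. Equivalently, $B$ is a forest on the components of $(V,F)$. We want to certify this while revealing little about $F$. A pair $(T,N)$ of edge sets *fits* $F$ if $T\subseteq F$ and $N\cap F=\varnothing$.

**Definition.** *The weighted graph $(G,\beta)$ has $\epsilon$-certificates if for every $B\subseteq E$ there is a family $\mathcal F(B)$ of pairs $(T,N)$ of disjoint edge sets, with $\mathcal F(\varnothing)=\{(\varnothing,\varnothing)\}$, such that the following hold.*

*(C1) If $B$ is independent over $F$, then some pair in $\mathcal F(B)$ fits $F$.*

*(C2) For every $(T,N)\in\mathcal F(B)$, the set $B$ is independent over $E\setminus N$, and $|B|+|T|\le\epsilon\beta(N)$.*

*(C3) For every $F\subseteq E$, the sum of $e^{-\epsilon\beta(N)}$ over the pairs in $\mathcal F(B)$ that fit $F$ is at most $1$.*

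The closed edges $N$ prove that $B$ is independent, and the few open edges $T$ tell us where to look for them. The edges $T$ are needed because a graph with many weak edges has far too many light cuts for a union bound.

**Theorem 3.1.** *Suppose that $\theta(\alpha)\ge\theta>0$ and that $\alpha_e\le\epsilon\theta\beta_e/36$ for every edge $e$. Then $(G,\beta)$ has $\epsilon$-certificates.*

For unweighted infinite graphs, Easo, Severo, and Tassion [9] showed that uniform percolation implies an exponential bound on the number of minimal cutsets. Theorem 3.1 is in that spirit, but it handles arbitrary weights and many cuts at once. The proof borrows the idea of a fingerprint from Kleitman and Winston [20], and the idea of counting a predictor's mistakes from online learning [22].

*Proof.* Fix $B\neq\varnothing$. We describe a game between a responder, who holds a set $F$ over which $B$ is independent, and a deterministic questioner, who does not know $F$.

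*The responder.* Among all $F^*\supseteq F$ over which $B$ is independent, the responder picks one that minimizes $W^*=\beta(E\setminus F^*)$. The edges of $B$ form a forest on the components of $(V,F^*)$. Root each tree of this forest, and let $S_e$ be the component at the end of $e\in B$ that is farther from the root. The sets $S_e$ are disjoint and $\partial S_e\subseteq E\setminus F^*$, so

$$\sum_{e\in B}\beta(\partial S_e)\le 2W^*.\tag{1}$$

Note that if $f\in B\cap\partial S_e$ and $f\ne e$, then $S_f$ is a child of $S_e$.

*The predictor.* Let $k=\lceil2/\theta\rceil\le3/\theta$ and $J_e=2k\alpha_e$, so that $J_e\le\epsilon\beta_e/6$. Let $X\subseteq V$ be a random set with the Ising distribution $\psi(X)\propto e^{-J(\partial X)}$. A set *separates* a pair of nodes if it contains exactly one of them. For a collection $\mathcal P$ of pairs, let $\mathcal A_S(\mathcal P)$ be the event that $X$ separates exactly the same pairs of $\mathcal P$ as $S$ does. We claim that for all $\mathcal P$, $x$, and $y$,

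$$\psi\big(X\text{ separates }\{x,y\}\mid\mathcal A_\varnothing(\mathcal P)\big)\le e^{-2}/2.\tag{2}$$

The conditional law is the Ising model on the multigraph obtained by identifying the pairs in $\mathcal P$. Hence the left side is half the probability that $x$ and $y$ are disconnected in its random cluster model. That model dominates the product measure with edge probabilities $\tanh(J_e/2)\ge1-e^{-k\alpha_e}$, and so it dominates the union of $k$ independent $\alpha$-percolations. Identifying nodes only helps connectivity, and $(1-\theta)^k\le e^{-2}$. This proves (2).

*The questioner.* There is one round for each $e\in B$. The questioner may *ask* yes or no questions about $S_e$, and may *test* whether an edge lies in $F$. All answers are remembered, so nothing is asked or tested twice, and all choices are made in a fixed order.

**Certificate Round:** $(e)$

1. **Ask** which endpoint $u$ of $e$ lies in $S_e$, call the other endpoint $v$, and **let** $\mathcal P\leftarrow\{\{u,v\}\}$
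2. **For** each node $x$ **let** $h(x)\leftarrow\psi(X\text{ separates }\{x,v\}\mid\mathcal A_{S_e}(\mathcal P))$
3. **If** some $x$ has $1/3<h(x)<2/3$, **ask** whether $x\in S_e$, add $\{x,v\}$ to $\mathcal P$, and go to line 2
4. **Let** $\hat S_e\leftarrow\{x:h(x)\ge2/3\}$
5. **For** each $f\in(\partial\hat S_e\cap B)\setminus\{e\}$ **ask** whether $f\in\partial S_e$; if not, add $f$ to $\mathcal P$ and go to line 2
6. **For** each $f\in\partial\hat S_e\setminus B$ **test** whether $f\in F$; if so, add $f$ to $\mathcal P$ and go to line 2

No edge of $F$ lies in $\partial S_e$. The questioner therefore always knows which pairs of $\mathcal P$ are separated by $S_e$, and can carry out line 2. Note that $h(u)=1$ and $h(v)=0$.

Let $j_e$ be the number of pairs added in lines 3, 5, and 6. The heart of the proof is the bound

$$6+j_e\le\frac\epsilon2\,\beta(\partial S_e).\tag{3}$$

To prove it, consider the potential

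$$\Phi(\mathcal P)=\ln\frac{\psi(\mathcal A_\varnothing(\mathcal P))}{\psi(\mathcal A_{S_e}(\mathcal P))}.$$

The map $X\mapsto X\,\triangle\,S_e$ is a bijection from the first event to the second, and it increases $J(\partial X)$ by at most $J(\partial S_e)$. Hence at all times

$$\Phi\le J(\partial S_e)\le\epsilon\beta(\partial S_e)/6 .$$

By (2), after line 1 we have $\Phi\ge\ln(2e^2-1)>2$. When a pair is added, the numerator is multiplied by at least $1-e^{-2}/2$, again by (2). The denominator is multiplied by the conditional probability that $X$ treats the new pair as $S_e$ does. In line 3 this is at most $2/3$ for either answer. In lines 5 and 6 the pair $\{x,y\}$ is not separated by $S_e$, while $X$ separates it with conditional probability at least $|h(x)-h(y)|\ge1/3$. So every added pair raises $\Phi$ by at least $\ln(\frac32(1-e^{-2}/2))>1/3$. This gives (3), and shows that the round ends.

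*The certificates.* At the end of the game, let $T$ be the set of tested edges that lie in $F$. Let $N$ consist of $B$ and the tested edges that do not lie in $F$. Let $\mathcal F(B)$ be the family of pairs obtained as $F$ varies. Then (C1) holds.

When round $e$ ends, we have $e\in\partial\hat S_e\subseteq N$ and $\partial\hat S_e\cap B\subseteq\partial S_e$. Suppose that some cycle of $(E\setminus N)\cup B$ meets $B$, and choose $e\in B$ on this cycle with $S_e$ as deep as possible. The cycle crosses $\partial\hat S_e$ at $e$, so it crosses at a second edge $f$. Since $f\in N$, we must have $f\in B$, and so $f\in\partial S_e$. Then $S_f$ is deeper than $S_e$, a contradiction. Hence $B$ is independent over $E\setminus N$.

It follows that $E\setminus N$ was a candidate for $F^*$, so $W^*\le\beta(N)$. Writing $j=\sum_e j_e$, we get from (1) and (3) that

$$6|B|+j\le\epsilon\beta(N).$$

Every edge of $T$ caused a pair to be added, so $|T|\le j$, and (C2) follows.

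Now count the questions asked, leaving out the tests. There are $|B|$ in line 1. At most $|B|$ questions in line 5 are answered yes, because each $S_f$ has only one parent. Every other question adds a pair. The number of questions is therefore at most $2|B|+j\le\epsilon\beta(N)$.

For each pair in $\mathcal F(B)$, fix one game that produces it. If two pairs fit the same edge set, then their games cannot first differ at a test. So among the pairs that fit a given edge set, the binary strings of answers to questions are distinct, and none is a prefix of another. Kraft's inequality gives $\sum2^{-\epsilon\beta(N)}\le1$, which implies (C3). ∎

## 4. MIXING TIME

Let $\lambda=\min\{\beta(\partial S):\varnothing\ne S\ne V\}$ be the weight of a minimum cut. For $0<\eta<1$, set $L=\ln(nQ/\eta)$. Our main theorem is the following.

**Theorem 4.1.** *Suppose that $\theta(\alpha)\ge\theta>0$ and that*

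$$\beta_e\ge\frac{2400\,Q\ln Q}{\theta}\,\alpha_e\quad\text{for every edge }e.$$

*Then the Swendsen-Wang chain with couplings $\beta$ satisfies*

$$\tau(\eta)\le27\,QL+\frac{60\,QL^2}{\lambda}\le27\,QL+2L^2.\tag{4}$$

For fixed $Q$ and $\eta$ this is $O(\ln^2n)$, and it is $O(\ln n)$ when $\lambda\ge\ln n$. Taking $\eta=1/(nQ)$ also shows that the spectral gap is at least a constant times $1/(Q+\ln n)$.

For the rest of this section set

$$\epsilon=\frac1{64\,Q\ln Q},\qquad\kappa=\epsilon\left(6+\ln\frac1\epsilon\right).$$

Then $\epsilon<1/80$. Using $\ln\ln Q\le\ln Q-1$, we also have $6+\ln(1/\epsilon)\le9.2+2\ln Q\le16\ln Q$, and so $\kappa\le1/(4Q)$. Since $36\cdot64<2400$, Theorem 4.1 follows from Theorem 3.1 and the next result.

**Theorem 4.2.** *If $(G,\beta)$ has $\epsilon$-certificates for $\epsilon=1/(64\,Q\ln Q)$, then (4) holds.*

We assume this hypothesis until the end of the section. Apply (C1) and (C2) with $F$ the complement of a minimum cut and $B$ a single edge of that cut. The resulting $N$ lies inside the cut, so

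$$\lambda\ge1/\epsilon.\tag{5}$$

This gives the second inequality in (4).

### 4.1. The Coupling

Let $(T,N)\in\mathcal F(B)$ and $e\in B$. By (C2), $B\subseteq N$ and $e$ is a bridge of $(E\setminus N)\cup B$. So there is a set of nodes, not containing $v_0$, whose boundary meets $(E\setminus N)\cup B$ only in $e$. Let $\chi_e\in\Omega$ be its indicator. Then

$$\partial\chi_e\subseteq N,\qquad\partial\chi_e\cap B=\{e\}.$$

We use these colorings to couple two copies of the chain. The choices in lines 2 through 4 are made by any fixed rule.

**Coupled Swendsen-Wang Step:** $(\sigma,\sigma')$

1. **Choose** a $\beta$-percolation $\Pi$, and **let** $\omega\leftarrow\Pi\setminus\partial\sigma$ and $\omega'\leftarrow\Pi\setminus\partial\sigma'$
2. **Let** $B$ be a maximal subset of $\omega'\setminus\omega$ that is independent over $\omega$
3. **Let** $(T,N)\in\mathcal F(B)$ fit $\omega$, and let $\chi_e$, $e\in B$, be as above
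4. **Define** $B'$, $(T',N')$, and $\chi'_e$ in the same way, with $\omega$ and $\omega'$ exchanged
5. **Choose** $\rho\in\Omega(\omega\cup\omega')$, $y\in\mathbb Z_Q^{B}$, and $y'\in\mathbb Z_Q^{B'}$ uniformly and independently
6. **Set** $\sigma\leftarrow\rho+\sum_{e\in B}y_e\chi_e$ and $\sigma'\leftarrow\rho+\sum_{e\in B'}y'_e\chi'_e$

By maximality, $\omega\cup B$ has the same components as $\omega\cup\omega'$. Since $N\cap\omega=\varnothing$, each $\chi_e$ lies in $\Omega(\omega)$. For any coloring in $\Omega(\omega)$, there is exactly one $y$ such that subtracting $\sum y_e\chi_e$ makes every edge of $B$ monochromatic. So $(\rho,y)\mapsto\rho+\sum y_e\chi_e$ is a bijection onto $\Omega(\omega)$. Given the past and $\Pi$, the new $\sigma$ is therefore uniform on $\Omega(\omega)$, and likewise the new $\sigma'$ is uniform on $\Omega(\omega')$. Each copy, together with the sets $\Pi$, has the law described in Section 2.

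Give the objects of step $s$ the subscript $s$, and let $\delta_s=\sigma_s-\sigma'_s$. Put $K_0=\partial\delta_0$, and $K_s=N_s\cup N'_s$ for $s\ge1$. An edge outside $\partial\delta_s$ is monochromatic in both copies or in neither. Together with line 6, this gives

$$B_{s+1}\cup B'_{s+1}\subseteq\partial\delta_s\subseteq K_s.\tag{6}$$

### 4.2. Three Estimates

The first estimate says that the certificates for one step are cheap to describe, given those for the previous step. A *record following $K$* is a tuple $(B,T,N,B',T',N')$ with $B,B'\subseteq K$, $(T,N)\in\mathcal F(B)$, and $(T',N')\in\mathcal F(B')$. For a record, write

$$A=B\cup T\cup B'\cup T',\qquad W=\beta(N)+\beta(N').$$

**Lemma 4.3.** *For every $K\subseteq E$,*

$$\sum_{\text{records following }K}e^{-(\kappa-3\epsilon)W}\prod_{e\in A}2p_e\ \le\ e^{3\epsilon\beta(K)}.$$

*Proof.* Fix an edge set $\Pi$. Independently choose random subsets $B,B'$ of $K\cap\Pi$ and $F,F'$ of $\Pi$, in each case keeping every edge with probability $\epsilon$. Multiply (C3) for $(B,F)$ by (C3) for $(B',F')$ and take expectations. This gives

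$$\sum_{\text{records following }K}\mathbf 1(A\subseteq\Pi)\,\epsilon^{r}(1-\epsilon)^{z}e^{-\epsilon W}\le1,$$

where

$$r=|B|+|T|+|B'|+|T'|,\qquad z=2|K\cap\Pi|+|N\cap\Pi|+|N'\cap\Pi|.$$

By (C2), $|A|\le r\le\epsilon W$, and so $\epsilon^r\ge2^{|A|}(\epsilon/2)^{\epsilon W}$.

Now average over a $\beta$-percolation $\Pi$. The event $A\subseteq\Pi$ has probability $\prod_{e\in A}p_e$. Since $p_e\le\beta_e$, the mean of $z$ given this event is at most

$$4|A|+2\beta(K)+W\le2\beta(K)+1.05\,W.$$

We have $1-\epsilon\ge e^{-1.1\epsilon}$. By Jensen's inequality, the conditional mean of $(1-\epsilon)^z$ is at least $\exp(-3\epsilon\beta(K)-1.2\,\epsilon W)$. The lemma follows because $\epsilon(\ln(2/\epsilon)+1+1.2)\le\kappa-3\epsilon$. ∎

The second estimate comes from running the stationary chain backwards.

**Lemma 4.4.** *Run Swendsen-Wang with $\sigma_0$ drawn from $\mu$. For any fixed edge sets $A_s$ and $N_s$, $1\le s\le t$,*

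$$\mathbb E_\mu\prod_{s=1}^t\mathbf 1(A_s\subseteq\Pi_s,\ N_s\cap\omega_s=\varnothing)\,e^{\beta(N_s\setminus\partial\sigma_s)}\ \le\ \prod_{s=1}^t\prod_{e\in A_s}2p_e.$$

*Proof.* The sequence $\sigma_0,\omega_1,\sigma_1,\dots,\omega_t,\sigma_t$ is Markov, and $(\sigma_s,\omega_s)$ has the same law as $(\sigma_{s-1},\omega_s)$. Therefore, given $\sigma_s$ and all later terms, $\omega_s$ is a $\beta$-percolation on $E\setminus\partial\sigma_s$.

The chain never uses $\Pi_s\cap\partial\sigma_{s-1}$. We may thus write $\Pi_s=\omega_s\cup(\tilde\Pi_s\cap\partial\sigma_{s-1})$, where the $\tilde\Pi_s$ are $\beta$-percolations independent of each other and of the sequence. Replacing $\Pi_s$ by $\omega_s\cup\tilde\Pi_s$ can only increase the product, and makes its $s$th factor a function of $(\omega_s,\tilde\Pi_s,\sigma_s)$.

Condition on $\sigma_s$ and on all variables with index greater than $s$. The conditional mean of the $s$th factor is a product over edges. An edge of $N_s\setminus\partial\sigma_s$ is absent from $\omega_s$ with probability $e^{-\beta_e}$, which cancels its factor $e^{\beta_e}$. An edge of $N_s\cap\partial\sigma_s$ is always absent. So edges outside $A_s$ contribute $1$, edges of $A_s\cap N_s$ contribute $p_e$, and edges of $A_s\setminus N_s$ contribute at most $2p_e$. Apply this for $s=1,2,\dots,t$ in turn. ∎

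The third estimate will bound the entropy of the initial disagreement. Its proof is the network reliability argument of Lomonosov and Polesskii [23].

**Lemma 4.5.** *Let $b=2L/\lambda$. Then $\sum_{\delta\in\Omega}e^{-b\beta(\partial\delta)}\le e^\eta$.*

*Proof.* The summand is the probability that a $b\beta$-percolation misses $\partial\delta$. So the sum equals $\mathbb E\,Q^{c-1}$, where $c$ is the number of components of this percolation.

Build the percolation over the time interval $[0,b]$, with edge $e$ arriving at rate $\beta_e$. While there are $c\ge2$ components, each has boundary weight at least $\lambda$, so $c-1$ decreases at rate at least $(c-1)\lambda/2$. At time $b$, then, $c-1$ is dominated by a binomial variable with parameters $n-1$ and $e^{-b\lambda/2}=e^{-L}$. Hence $\mathbb E\,Q^{c-1}\le\exp(nQe^{-L})=e^\eta$. ∎

### 4.3. Disagreements Use Up Entropy

Run the coupling from any random pair $(\sigma_0,\sigma'_0)$ in which $\sigma'_0$ has law $\mu$, and set $w_s=\mathbb E\,\beta(\partial\delta_s)$. We do not show that $w_s$ falls at each step. Instead we bound its sum over the whole future.

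**Lemma 4.6.** *With $D=4Q(1+3L/\lambda)$,*

$$\sum_{s\ge1}w_s\le Dw_0+6Q\eta.$$

*Proof.* Let $\nu$ be the law of $\sigma_0$. Write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. Lemma 4.5 and Gibbs' inequality give $H(\delta_0)\le bw_0+\eta$. We also have $H(\sigma'_0)\le H(\sigma_0)+H(\delta_0)$ and $\mu(\sigma_0)\ge\mu(\sigma'_0)e^{-\beta(\partial\delta_0)}$. Hence

$$\mathrm{KL}(\nu\|\mu)=-H(\sigma_0)-\mathbb E\ln\mu(\sigma_0)\le-H(\sigma_0)+H(\sigma'_0)+w_0\le(1+b)w_0+\eta.\tag{7}$$

Fix $t$. A *history* consists of an element $\delta_0\in\Omega$ and $t$ records, in which the $s$th record follows $K_{s-1}$. As before, $K_0=\partial\delta_0$ and $K_s=N_s\cup N'_s$. Put $W_0=\beta(K_0)$ and $a=b+3\epsilon$. Define a positive function of the trajectory $(\sigma_0,\Pi_1,\sigma_1,\dots,\Pi_t,\sigma_t)$ of a single chain by

$$M=\sum_{\text{histories}}e^{-aW_0}\prod_{s=1}^te^{-\kappa W_s}\,\mathbf 1(A_s\subseteq\Pi_s,\ N_s\cap\omega_s=\varnothing)\,e^{\beta(N_s\setminus\partial\sigma_s)}.$$

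Apply Lemma 4.4 to each term. Then sum over the records in the order $s=t,\dots,1$, using Lemma 4.3 and $\beta(K_{s-1})\le W_{s-1}$. This gives

$$\mathbb E_\mu M\le\sum_{\delta_0\in\Omega}e^{-(a-3\epsilon)\beta(\partial\delta_0)}\le e^\eta.$$

The trajectory laws started from $\nu$ and from $\mu$ have likelihood ratio $\nu(\sigma_0)/\mu(\sigma_0)$. By Jensen's inequality,

$$\mathbb E_\nu\ln M\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu M\le\mathrm{KL}(\nu\|\mu)+\eta.\tag{8}$$

(This way of transferring an equilibrium estimate is familiar from hydrodynamic limits [17].)

We now bound $M$ from below along the first copy in the coupling. By (6), the objects produced by the coupling form a history. All of its indicators equal $1$, because $A_s\subseteq\omega_s\cup\omega'_s\subseteq\Pi_s$ and $(T_s,N_s)$ fits $\omega_s$. Keep only this term of $M$.

The set $N_s$ is determined before $\sigma_s$ is drawn, and every edge is monochromatic with probability at least $1/Q$ under the uniform law on $\Omega(\omega_s)$. Thus $\mathbb E\,\beta(N_s\setminus\partial\sigma_s)\ge\mathbb E\,\beta(N_s)/Q$. This uses only linearity of expectation, so the correlations between the edges of a large cut do no harm. From (8),

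$$\frac1Q\sum_{s=1}^t\mathbb E\,\beta(N_s)-\kappa\sum_{s=1}^t\mathbb E\,W_s-aw_0\le\mathrm{KL}(\nu\|\mu)+\eta.$$

Repeat the argument for the second copy, with $N'_s$ in place of $N_s$ in the last two factors of $M$. That copy is stationary, so its relative entropy term is zero. Adding the two inequalities and using (7),

$$\left(\frac1Q-2\kappa\right)\sum_{s=1}^t\mathbb E\,W_s\le(1+b+2a)w_0+3\eta\le(2+3b)w_0+3\eta.$$

Finally, $\kappa\le1/(4Q)$, $w_s\le\mathbb E\,W_s$ by (6), and $2Q(2+3b)=D$. Let $t\to\infty$. ∎

*Proof of Theorem 4.2.* Let $u_t=\sum_{s\ge t}w_s$, which is finite by Lemma 4.6. The coupled process is Markov and $\sigma'_t$ has law $\mu$, so the lemma can be applied from any time $t$. It gives

$$u_{t+1}\le D(u_t-u_{t+1})+6Q\eta,$$

which rearranges to

$$u_{t+1}-6Q\eta\le\frac D{1+D}\,(u_t-6Q\eta).$$

Also $u_0-6Q\eta\le(1+D)w_0$. A nonzero $\delta\in\Omega$ is not constant, so $\beta(\partial\delta)\ge\lambda\ge1/\epsilon$ by (5). Markov's inequality now gives

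$$\mathbb P(\sigma_t\ne\sigma'_t)\le\epsilon u_t\le\frac\eta4+\epsilon(1+D)\,w_0\,e^{-t/(1+D)}.\tag{9}$$

It remains to make $w_0$ polynomially bounded when some couplings are enormous. For a single chain and any edge $e$,

$$\mathbb P(e\in\partial\sigma_{t+1})\le\left(1-\frac1Q\right)\left(\mathbb P(e\in\partial\sigma_t)+e^{-\beta_e}\right).$$

By induction, $\mathbb P(e\in\partial\sigma_t)\le e^{-t/Q}+Qe^{-\beta_e}$. In particular, $\mu(e\in\partial\sigma)\le Qe^{-\beta_e}$.

Start anywhere and take $t_0=\lceil3QL\rceil$ steps. The probability that some edge with $\beta_e>3L$ is then bichromatic is at most $m(1+Q)e^{-3L}\le\eta/4$. If there is no such edge, restart the clock and couple with an independent sample from $\mu$. Since $\partial\delta_0\subseteq\partial\sigma_0\cup\partial\sigma'_0$,

$$w_0\le3Lm+\sum_eQ\beta_ee^{-\beta_e}\le m(3L+Q)\le e^{3L}.$$

By (5) we also have $\epsilon(1+D)\le e^L$. After $t_1=\lceil5L(1+D)\rceil$ further steps, the right side of (9) is at most $\eta/4+e^{-L}\le\eta/2$. Hence

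$$\tau(\eta)\le t_0+t_1\le2+5L+23\,QL+\frac{60\,QL^2}\lambda\le27\,QL+\frac{60\,QL^2}\lambda.\qquad∎$$

### 4.4. The Dependence on Q

Take the complete graph with $\alpha_e=2/n$. The giant component covers more than $3/4$ of the nodes with high probability, so $\theta(\alpha)\ge1/2$ for large $n$. Theorem 4.1 therefore applies once $\beta/\alpha\ge4800\,Q\ln Q$.

On the other hand, for $Q\ge3$ the chain takes exponential time at $\beta=c/n$ for every $c$ in an open interval with right endpoint $Q$ [11, 12]. The ratio $4800\,Q\ln Q$ thus cannot be replaced by anything less than $Q/2$.

## 5. SWENDSEN-WANG ON LATTICES AND EXPANDERS

For boxes and tori of equal side lengths in a fixed dimension $d\ge2$, the classical Peierls argument gives a constant $\alpha$ for which $\theta(\alpha)$ is bounded below uniformly in the side length. Hence for every $Q$, Swendsen-Wang mixes on these graphs in $O(\ln^2n)$ steps for all $\beta\ge\beta_0(d,Q)$.

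Next consider the *strong supercritical phase* of [4]. This asks for $\tilde p<1$ and $c>0$ with the following property, for all nodes $v$ and all large $\ell$. When edges are kept independently with probability $\tilde p$, the chance that some connected set $S\ni v$ with $\ell\le|S|\le n/2$ has no kept boundary edge is at most $\exp(-\ell^{c})$.

This property persists when $\tilde p$ is increased. By looking at a subtree on $\min(\ell,n)$ nodes that contains $v$, we see that the component of $v$ has at most $n/2$ nodes with probability at most $\exp(-\ell^c)+\ell(1-\tilde p)$. Choose $\ell$ and then $\tilde p$ to make this at most $1/4$. Two components with more than $n/2$ nodes coincide, so Theorem 4.1 applies with $\theta=1/2$. The table compares the resulting mixing times for fixed $Q$ and all $p$ above a constant $p_0<1$.

| Graphs with a strong supercritical phase | Blanca/Gheissari | Theorem 4.1 |
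|---|---|---|
| Bounded degree, sufficiently slow stretched exponential growth | $O(n^2\ln n)$ | $O(\ln^2n)$ |
| Bounded degree, minimum degree 3, locally treelike, exponential tails | $O(n^{2+\zeta})$ for fixed $\zeta>0$ | $O(\ln^2n)$ |
| No further assumption | none | $O(\ln^2n)$ |

On graphs of large degree it is useful to have a deterministic condition. Give edge $e$ conductance $\beta_e$, and let $R$ be the largest effective resistance between two nodes. Bounds on resistance were used to count cutsets in [9], and Bassil [1] does so by a greedy procedure with harmonic functions that resembles the one below. Weighted isoperimetric conditions for percolation appear in [18].

**Theorem 5.1.** *If $R\le1/(1200\,Q\ln Q)$, then (4) holds.*

*Proof.* Let $\epsilon=1/(64\,Q\ln Q)$, so that $18R\le\epsilon$. By Theorem 4.2, it suffices to construct $\epsilon$-certificates. The proof of Theorem 3.1 used the predictor only through $h(u)=1$, $h(v)=0$, and inequality (3). So we need only supply a new line 2.

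Let $\mathcal E(g)=\sum_{e=\{x,y\}}\beta_e(g(x)-g(y))^2$. Dirichlet's principle says that $(g(x)-g(y))^2\le R\,\mathcal E(g)$ for all nodes $x,y$ and all $g:V\to\mathbb R$. In line 2, let $h$ minimize $\mathcal E$ subject to $h(v)=0$ and

$$h(x)-h(y)=\mathbf 1_{S_e}(x)-\mathbf 1_{S_e}(y)\quad\text{for all }\{x,y\}\in\mathcal P.$$

The questioner knows the right sides of these constraints. The indicator of $S_e$ is feasible, so $\mathcal E(h)\le\beta(\partial S_e)$ at all times. Initially $\mathcal E(h)\ge1/R$.

Suppose a pair $\{x,y\}$ is added and the minimizer changes from $h$ to $h'$. Then $h'-h$ differs by at least $1/3$ between $x$ and $y$. Since $h'$ is feasible for the old constraints, $h$ is orthogonal to $h'-h$ with respect to $\mathcal E$. Hence

$$\mathcal E(h')-\mathcal E(h)=\mathcal E(h'-h)\ge\frac1{9R}.$$

So $9+j_e\le9R\,\beta(\partial S_e)\le\frac\epsilon2\beta(\partial S_e)$, which implies (3). ∎

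**Corollary 5.2.** *Let $G$ be $\Delta$-regular, with the same coupling $\beta$ on every edge. There is an absolute constant $C$ such that (4) holds in each of the following cases.*

*(a) The second eigenvalue of simple random walk on $G$ is at most $1-\gamma$ with $\gamma>0$, and $\beta\ge2400\,Q\ln Q/(\gamma\Delta)$.*

*(b) $G$ is vertex-transitive, $\Delta\,\mathrm{diam}(G)^2\ln n\le n$, and $\beta\ge C\,Q\ln Q/\Delta$.*

*Proof.* In case (a), the weighted Laplacian has spectral gap at least $\beta\gamma\Delta$, so $R\le2/(\beta\gamma\Delta)$.

For (b), Tessera and Tointon [27, Theorem 2.3] show that in a finite connected vertex-transitive graph with unit conductances, every effective resistance is at most an absolute constant times

$$\frac1\Delta+\frac{\mathrm{diam}(G)^2\ln(n/\Delta)}n.$$

So $R$ is at most an absolute constant times $1/(\beta\Delta)$. In both cases apply Theorem 5.1. ∎

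Case (b) includes hypercubes of large dimension, and tori of large side length in every dimension $d\ge3$. Huber's bounding chain [19] gives logarithmic mixing for $\beta<1/(3\Delta)$. So for graphs as in (b), or as in (a) with $\gamma$ bounded below, the mixing time for fixed $Q$ can fail to be polylogarithmic only when $\beta\Delta$ lies between $1/3$ and a constant times $Q\ln Q$.

## 6. EXPERIMENTAL BOUNDS

One attraction of a bounding chain is that a simulation can establish an upper bound on the mixing time. Theorem 4.1 allows this at low temperatures, and the simulation involves only independent percolation.

Set $\alpha=\beta/(4800\,Q\ln Q)$ and draw $r$ independent $\alpha$-percolations. Accept if every node is connected to $v_0$ in at least $7r/8$ of them. This takes $O(rm)$ time.

If $\theta(\alpha)<1/2$, then some node is connected to $v_0$ with probability less than $3/4$, and by Hoeffding's inequality the test accepts with probability at most $e^{-r/32}$. So on any graph, the probability that the test accepts while (4) is false is at most $e^{-r/32}$. In the other direction, if $\theta(\alpha)\ge15/16$, then the test accepts with probability at least $1-ne^{-r/128}$.

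## 7. CONCLUSIONS

On every graph, Swendsen-Wang mixes in $O(\ln^2n)$ steps for fixed $Q$ once the temperature is a sufficiently large constant factor below one at which all pairs of nodes are uniformly correlated. The argument needs neither monotonicity of the chain nor any geometry of the graph.

Several questions remain. The second logarithm in (4) is the cost of saying where the disagreements are, and we do not know whether it can be removed in general. On the complete graph the true order at low temperatures is $\ln n$ [11]. Nor do we know whether $Q\ln Q$ in Theorem 4.1 can be replaced by $Q$.

Finally, our coupling involves two copies of the chain and is a tool for analysis only. It is not a complete coupling, and it does not yield exact samples. It would be interesting to find a bounding chain for Swendsen-Wang that detects complete coupling quickly under the same hypothesis.
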